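# Lower Bounds for Learning Range Restricted Horn Expressions with Arbitrary Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known algorithms for learning range restricted Horn expressions from entailment are exponential in the number $k$ of variables per clause and in the arity. We show, under standard cryptographic assumptions, that neither dependence can be made polynomial. This holds whatever hypotheses the learner uses, and even if it only has to predict the label of one random example. For function-free expressions with binary predicates and acyclic antecedents, where entailment takes polynomial time, no learner runs in time $2^{k^{1-\varepsilon}}\cdot\mathrm{poly}$. For fully inequated expressions we exclude time $k^{(1-\varepsilon)k}\cdot\mathrm{poly}$, already with unary predicates. This matches the algorithm of Arias and Khardon, including the constant in the exponent. Without inequalities, we show that the unary class is learnable in polynomial time. The main tool is a random antecedent that makes a recursive expression answer queries as if it were a table of its own examples.

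**Keywords:** computational learning theory, Horn expressions, learning from entailment, representation independent hardness

## 1 Introduction

In learning from entailment, a learner tries to recover an unknown Horn expression and may ask whether clauses of its choice follow from it. Such queries are powerful: the learner can assume any facts and inspect every intermediate conclusion. They make propositional Horn expressions learnable in polynomial time [AFP92, FP93]. How far this extends to first order logic is a basic question of Inductive Logic Programming.

Khardon [Kha99] and Arias and Khardon [AK00, AK02] gave algorithms for function-free, range restricted, constrained and fully inequated expressions. All are exponential in the number $k$ of variables per clause and in the arity. The dependence on $k$ is named as the main gap in [Kha99], and Konev, Lutz, Ozaki and Wolter [KLOW18] record its removal as an open question. Without recursion it can be removed, since unions of conjunctive queries are efficiently learnable with membership queries [CFJL24].

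Earlier negative results do not decide the question. The VC dimension gives only polynomial lower bounds [AK06a]. The exponential bound in [AK06b] concerns particular algorithms. The query lower bounds in [KLOW18, FJL21] use existential conclusions and restrict the hypotheses. Cohen's cryptographic results [Coh95] allow any hypotheses, but no entailment queries. Classes that are hard to evaluate are also hard to predict [Sch90], but that is an obstacle to deduction rather than to learning.

We prove lower bounds that allow entailment queries and arbitrary hypotheses, for classes in which deduction is easy. Time $2^{k^{1-\varepsilon}}\cdot\mathrm{poly}$ is impossible for acyclic clauses over binary predicates (Theorem 9). Polynomial time is impossible even when only one clause, of treewidth two, is unknown (Theorem 10). Bounded arity and range restriction are also necessary (Theorem 17). Results of this kind require a complexity assumption: with unlimited computation, the halving algorithm learns all these classes from polynomially many queries [Ang88].

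For fully inequated expressions we determine the exponent. With unary predicates the algorithm of [AK00] costs $k^k\cdot\mathrm{poly}$, and we exclude $k^{(1-\varepsilon)k}\cdot\mathrm{poly}$ (Theorem 12). For learners with fully inequated Horn hypotheses this needs no assumption (Theorem 13). The same class without inequalities is learnable in polynomial time (Theorem 16). Thus inequalities, which improve the bounds in [AK00], can make learning exponentially harder.

The usual way to disable membership queries is to sign the examples and have the target reject all other inputs [AKh95]. A Horn expression cannot do this, because it cannot detect that part of an example has been erased. Our substitute is a random *guard* in the unknown clauses. With high probability, a query that satisfies the guard contains a complete example, and that example already explains the answer. We also use isolation by sampling at a guessed density [VV86], the tree construction of pseudorandom functions [GGM86], and the encoding of local generators as DNF formulas [DV21].

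Section 2 gives the preliminaries. Section 3 presents the construction and Section 4 proves it hard to learn. Section 5 treats inequalities, Section 6 treats arity and range restriction, and Section 7 compares the bounds.

## 2 Preliminaries

### 2.1 Range Restricted Horn Expressions

A *clause* $Q\to\alpha$ has a finite set of atoms $Q$ as antecedent and an atom $\alpha$ as consequent. It is *range restricted* if every term of $\alpha$ occurs in $Q$, possibly as a subterm, and *constrained* if every term of $Q$ occurs in $\alpha$. An *expression* is a finite set of clauses.

A clause is *fully inequated* if its antecedent also asserts that its distinct terms are unequal. We leave these inequalities implicit. As in [AK00], when the target is fully inequated, so are the examples and queries.

Unless stated otherwise, clauses are range restricted and have no function symbols or constants. We regard an antecedent as a finite structure whose objects are its variables. The *type* of an object is the set of unary predicates true of it.

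**Definition 1 (Match, closure)** A *match* of $Q$ in a structure $M$ is a homomorphism, required to be injective in the fully inequated setting. $M$ *covers* $Q\to\alpha$ if $Q$ has a match in $M$, and *violates* it if some match sends $\alpha$ outside $M$. $M$ is *closed* under $T$ if it violates no clause of $T$. The least closed structure containing $Q$ is $\mathrm{cl}_T(Q)$.

A match of $Q$ in a closed structure is also a match of $\mathrm{cl}_T(Q)$, and $\mathrm{cl}_T(Q)$ is a model of $T$. Hence $T\models Q\to\alpha$ if and only if $\alpha\in\mathrm{cl}_T(Q)$.

The *graph* of a clause joins two distinct variables if they occur together in an atom of the antecedent. The clause is *acyclic* if this graph is a forest. Without inequalities, closures are computable in polynomial time by dynamic programming when arity and treewidth are bounded. For fully inequated clauses of arity at most one, they are computable in polynomial time by bipartite matching.

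### 2.2 The Learning Model

A *membership query* asks whether the target $T$ entails a clause. An *equivalence query* proposes a hypothesis and receives either "Yes" or a clause on which hypothesis and target disagree. An *exact learner* must obtain "Yes". Our lower bounds apply to an easier task.

**Definition 2 (Predictor)** A predictor is given the signature, a bound $k$ on the number of variables per target clause, and a bound $N$ on the sizes of the signature, the target and the examples. It may draw clauses from an unknown distribution, labelled according to whether $T$ entails them, and ask membership queries. It then receives a fresh clause from the distribution and, with no further queries, must guess its label with probability at least $2/3$. Writing a query takes time at least its length.

An exact learner becomes a predictor when its $i$th equivalence query is replaced by a test on $O(\log(i+1))$ random examples [Ang88]. So our bounds apply to exact learners with any hypothesis language, once the time to evaluate hypotheses is counted.

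### 2.3 Pseudorandom functions

A function chosen by a random key is *pseudorandom* if oracle circuits of size $\mathrm{poly}(n)$ distinguish it from a uniformly random function with only negligible advantage. We use three assumptions, all against polynomial size circuits.

- **(A)** There are a constant $c$ and pseudorandom generators $G_n:\{0,1\}^n\to\{0,1\}^{n^2}$ in which each output bit depends on at most $c$ input bits.
- **(B)** There are pseudorandom functions on $\{0,1\}^n$ with formulas of polynomial size.
- **(C)** One-way functions exist.

Assumption (A) is the existence of generators in $\mathrm{NC}^0$ with polynomial stretch [Gol00, IKOS08], since any stretch $n^{1+\delta}$ gives $n^2$ by composition. Assumption (B) follows from the hardness of factoring Blum integers or of the decisional Diffie–Hellman problem [NR04]. Assumption (C) gives pseudorandom functions with polynomial size circuits [HILL99, GGM86].

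In the next lemma, "efficient" means polynomial time, with advice that does not depend on the key.

**Lemma 1** *Suppose that for infinitely many $n$ we have an efficiently samplable set $Y$, efficiently computable clauses $C_y$ for $y\in Y$, a pseudorandom $f:Y\to\{0,1\}$, and a random target $T$ such that $T\models C_y$ if and only if $f(y)=1$. Let $\tau=o(|Y|)$ be polynomially bounded.*

*Suppose also that an efficient deterministic simulator answers each query of length $\ell$ using at most $\ell$ values of $f$. Assume that, uniformly over keys and over fixed sequences of queries of total length at most $\tau$, all its answers agree with $T$ with probability $1-o(1)$. Then no predictor runs within $\tau$ steps on all these targets under the uniform distribution on the $C_y$.*

**Proof.** Run the predictor against the simulator for at most $\tau$ steps. Fix the key, the examples and the predictor's coins. The queries of this run are then independent of the remaining randomness of $T$. With probability $1-o(1)$ all the answers are correct, and the real run is identical. So the simulated run succeeds with probability at least $2/3-o(1)$.

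The simulated run is an efficient computation with oracle $f$. If $f$ is replaced by a random function, the fresh example was consulted earlier with probability $O(\tau/|Y|)$, so the success probability is at most $1/2+o(1)$. This contradicts pseudorandomness. ■

### 2.4 A propositional encoding

Fix constants $2\le\kappa\le b$, and let $n$ be a large power of two. Identify $[n]$ with the field of $n$ elements. Let $Y\subseteq[n]^b$ be the Reed–Solomon code obtained by evaluating the polynomials of degree less than $\kappa$ at $b$ fixed points. Then $|Y|=n^\kappa$, and any symbols in any $\kappa$ positions extend to exactly one word of $Y$.

We build a circuit of NAND gates with an input wire $(\beta,j)$ for each $\beta\in[b]$ and $j\in[n]$. On a word $y$, this wire is 1 exactly when $y_\beta=j$. For each set $I$ of $\kappa$ positions, the circuit contains a *decoder*. It reads only the input wires of $I$ and, by interpolation, recomputes every input wire. Each decoder needs $n^{1+o(1)}$ gates. We allow $n^{2+o(1)}$ further gates, which are specified in Lemma 3.

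Let $\mathcal V$ contain two propositional atoms $\langle w=0\rangle$ and $\langle w=1\rangle$ for each wire $w$. Let $V(y)\subseteq\mathcal V$ be the set of those that are true on $y$. Write $X_{\beta,j}$ for $\langle(\beta,j)=0\rangle$, meaning that symbol $j$ is excluded at position $\beta$. With one more atom $Z$, let $\Pi$ consist of the following clauses.

- (a) $\bigwedge_{j'\ne j}X_{\beta,j'}\to\langle(\beta,j)=1\rangle$.
- (b) For each gate, the four clauses deriving its value from the values of both its inputs.
- (c) $\langle w=0\rangle\to X_{\beta,j}$, whenever $w$ is a decoder's output for $(\beta,j)$.
- (d) $\langle w=0\rangle\wedge\langle w=1\rangle\to Z$, for each wire $w$.

The size of $\Pi$ is $n^{2+o(1)}$. For a set of atoms $U$, its *list* at $\beta$ is $\Lambda_\beta(U)=\{j: X_{\beta,j}\notin U\}$.

**Lemma 2** *Each $V(y)$ is closed under $\Pi$. If $U$ is closed under $\Pi$ and $Z\notin U$, then all lists of $U$ are nonempty. If moreover at least $\kappa$ lists are singletons, then $U=V(y)$ for some $y\in Y$.*

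**Proof.** The first claim is immediate. An empty list gives $Z$ by (a) and (d). Suppose the lists at a set $I$ of $\kappa$ positions are singletons, and let $y$ be the word that they determine. By (a) and (b), $U$ contains the correct atoms for the decoder of $I$. By (c) and (a), it contains those for all input wires. Then (b) gives $V(y)\subseteq U$, and (d) gives equality. ■

**Lemma 3** *Under (A), the further gates can be chosen, independently of the key, so that the following holds. There is a pseudorandom $f:Y\to\{0,1\}$, and for each key a family $\mathcal P$ of $O(1)$ subsets of $\mathcal V$, such that $f(y)=1$ if and only if $P\subseteq V(y)$ for some $P\in\mathcal P$.*

**Proof.** Split the output of $G_n$ into $n$ blocks $G^1,\dots,G^n$ of $n$ bits. For a key $\sigma\in\{0,1\}^n$, let $f(y)$ be the first bit of $G^{y_\kappa}(\cdots G^{y_1}(\sigma)\cdots)$. The table of $f$ comes from a tree of at most $n^\kappa$ applications of $G_n$. Replacing their outputs by random strings, one at a time from the root down, shows that the table is pseudorandom.

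Put $\ell=c^\kappa$. Tracing the output bit back through the $\kappa$ levels gives
$$f(y)=g_y(\sigma_{p_1(y)},\dots,\sigma_{p_\ell(y)}).$$
The positions $p_i(y)$ and the truth table of $g_y$ are found by $O(1)$ lookups in the description of $G_n$. So $n^{2+o(1)}$ gates provide wires for all statements "$p_i(y)=p$" and "$g_y(\xi)=1$".

For each $\xi\in\{0,1\}^\ell$, let $P_\xi$ contain the atom saying $g_y(\xi)=1$, together with the atoms saying $p_i(y)\ne p$ for all $i,p$ with $\sigma_p\ne\xi_i$. Then $P_\xi\subseteq V(y)$ exactly when $g_y(\xi)=1$ and $\sigma_{p_i(y)}=\xi_i$ for every $i$. Take $\mathcal P=\{P_\xi\}$. ■

## 3 The Construction

In this section and the next there are no inequalities, and $b=\kappa$, so that $Y=[n]^\kappa$. The members of $\mathcal V\cup\{Z\}$ become unary predicates. The lists of an object are those of its type. We add binary predicates $\preceq$ and $R_{\beta,j}$.

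### 3.1 Examples and public clauses

The structure $E_y$ has two objects, 0 and 1. Every unary predicate holds of 0, and the type of 1 is $V(y)$. The relation $\preceq$ is the usual order $\le$. The relation $R_{\beta,j}$ is $\le$ if $j=y_\beta$, and holds of all pairs otherwise. The example $C_y$ is the clause $E_y\to Z(1)$, with 0 and 1 read as variables.

The *public* expression $T_0$ has the following clauses, for all $V\in\mathcal V\cup\{Z\}$ and all $\beta,j$.

- (P1) The clauses of $\Pi$, with all predicates applied to one variable.
- (P2) $Z(u)\to V(u)$.
- (P3) $u\preceq v\wedge V(v)\to V(u)$.
- (P4) $u\preceq v\to R_{\beta,j}(u,v)$, and $\bigwedge_{i\in[n]}R_{\beta,i}(u,v)\to u\preceq v$.
- (P5) $R_{\beta,j}(u,v)\wedge R_{\beta,j}(v,w)\to R_{\beta,j}(u,w)$.
- (P6) $R_{\beta,j}(u,v)\wedge X_{\beta,j}(v)\to X_{\beta,j}(u)$.
- (P7) $X_{\beta,j}(u)\wedge v\preceq v\to R_{\beta,j}(u,v)$.

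It helps to think of an object as a set of words. Then $Z$ means empty, $\preceq$ means inclusion, and $R_{\beta,j}$ means inclusion among the words with symbol $j$ at position $\beta$. The proofs do not assume that a query has this form.

### 3.2 The guard and the secret clauses

**Definition 3 (Cut)** For $A\subseteq[n]$, let
$$\mathrm{Cut}_{\beta,A}(u,v)\;=\;v\preceq u\ \wedge\ v\preceq v\ \wedge\ \bigwedge_{j\notin A}X_{\beta,j}(v)\ \wedge\ \bigwedge_{j\in A}R_{\beta,j}(u,v).$$

Informally, $v$ is the part of $u$ whose symbol at $\beta$ lies in $A$. Set
$$\lambda=(\kappa-1)\log_2n,\qquad J=\lceil\log_2\lambda\rceil+1,\qquad W=2\lambda(8J)^\kappa .$$
To draw a *random set*, choose $l$ uniformly from $\{1,\dots,J\}$ and include each $j\in[n]$ independently with probability $2^{-l}$.

**Definition 4 (Guard)** A *random chain* from $x$ is a conjunction
$$\mathrm{Cut}_{1,A_1}(x,v_1)\wedge\mathrm{Cut}_{2,A_2}(v_1,v_2)\wedge\dots\wedge\mathrm{Cut}_{\kappa,A_\kappa}(v_{\kappa-1},v_\kappa)$$
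with new variables $v_i$ and independent random sets $A_i$. The *guard* $\Gamma$ consists of $W$ independent random chains from $x$ and the atom $Z(z)$.

A *payload* is a set of atoms that shares at most the variables $x,z$ with $\Gamma$. Fix a family of payloads, independent of $\Gamma$. It *computes* the function $f$ for which $f(y)=1$ exactly when some payload has a match in $E_y$ with $x\mapsto1$ and $z\mapsto0$.

The target $T$ consists of $T_0$ and a *secret clause*
$$\Gamma\wedge P\to Z(x)$$
for each payload $P$. We add $v\preceq v$ to its antecedent for every variable $v$. In the analysis we compare $T$ with
$$T^*=T_0\cup\{C_y: f(y)=1\},$$
which does not depend on the guard.

**Example 1** Suppose one payload accepts two words $y\ne y'$. Its secret clause then matches the product $E_y\times E_{y'}$ with $x\mapsto(1,1)$, so a learner might hope to generalise from this product. However, $(0,0)$ and $(1,0)$ span a copy of $E_y$, and $(0,0)$ and $(0,1)$ span a copy of $E_{y'}$. So $C_y$ and $C_{y'}$ derive $Z$ at $(1,0)$ and $(0,1)$. Clauses (P2) and (P6) then empty the list of $(1,1)$ at a position where $y$ and $y'$ differ, and (P1) derives $Z$ at $(1,1)$. The answer already follows from the two examples.

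## 4 Proof of hardness

### 4.1 Brief description

Call an object $p$ *looped* if $p\preceq p$. Call it a *point* for $y$ if it is looped and has type $V(y)$.

We show that $T$ and $T^*$ almost always give a query the same closure (Lemma 8). Suppose a secret clause could add something to a structure closed under $T^*$. The public clauses make cuts deterministic (Lemma 6), so with high probability some chain of the guard must end in a point (Lemma 7). At this point $E_y$ maps into the structure, and the looped part of the structure maps back to $E_y$ (Lemma 5). The second map shows that $f(y)=1$. The first then shows that $C_y$ has already derived $Z$ at the point, which is impossible.

### 4.2 Proof of hardness

**Lemma 4** *$T\models C_y$ if and only if $f(y)=1$. In particular, $T\models T^*$.*

**Proof.** Given $u$ in $E_y$, let $v=u$ if $y_\beta\in A$, and $v=0$ otherwise. Then $\mathrm{Cut}_{\beta,A}(u,v)$ holds. So $\Gamma$ always has a match with $x\mapsto1$ and $z\mapsto0$, and $f(y)=1$ implies $T\models C_y$.

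For the converse, $E_y$ is closed under (P1) by Lemma 2, and plainly under (P2) and (P3). If $j\ne y_\beta$, then $R_{\beta,j}$ and $X_{\beta,j}$ hold everywhere. If $j=y_\beta$, they are $\le$ and $\{0\}$. This verifies (P4)–(P7). Any match of a secret antecedent sends $z$ to 0. If $f(y)=0$ it must also send $x$ to 0, so $E_y$ is closed under $T$. ■

In Lemmas 5–7, $M$ is closed under $T_0$. By (P4) and (P5), $\preceq$ is transitive in $M$.

**Lemma 5** *Let $p$ be a point for $y$.*

1. *If $q$ is looped and $Z(q)$ holds, then $1\mapsto p$, $0\mapsto q$ is a match of $E_y$ in $M$.*
2. *Let $\varphi(u)=1$ if $p\preceq u$, and $\varphi(u)=0$ otherwise. Then $\varphi$ is a homomorphism to $E_y$ from the substructure of $M$ on the looped objects.*

**Proof.** For (1), $q$ has every unary predicate by (P2). So (P7) and (P4) give $q\preceq p$. Now (P4) gives all the atoms $R_{\beta,j}$ on $(q,q)$, $(q,p)$ and $(p,p)$, and (P7) gives $R_{\beta,j}(p,q)$ for $j\ne y_\beta$.

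For (2), unary atoms are preserved by (P3), and $\preceq$ is preserved by transitivity. It remains to consider $R_{\beta,j}(u,v)$ with $j=y_\beta$ and $p\preceq u$. By (P4) and (P5) we have $R_{\beta,j}(p,v)$. For each $i\ne j$, (P7) gives $R_{\beta,i}(p,v)$. Hence $p\preceq v$ by (P4). ■

**Lemma 6** *Suppose $\mathrm{Cut}_{\beta,A}(u,v)$ holds in $M$.*

1. *Each list of $v$ is contained in the corresponding list of $u$, and $\Lambda_\beta(v)=\Lambda_\beta(u)\cap A$.*
2. *If also $u\preceq u'$ and $\mathrm{Cut}_{\beta,A}(u',v')$ hold, then $v\preceq v'$.*

**Proof.** The containments follow from (P3). The cut excludes every $j\notin A$ at $v$. For $j\in A$, (P6) shows that $X_{\beta,j}(v)$ implies $X_{\beta,j}(u)$. This proves (1).

For (2), we obtain $R_{\beta,j}(v,v')$ from (P7) if $j\notin A$. If $j\in A$, we obtain it from $v\preceq u\preceq u'$ and $R_{\beta,j}(u',v')$. Now apply (P4). ■

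**Lemma 7 (Isolation)** *Suppose $M$ has at most $2^\lambda$ objects, and let $r$ be a looped object without $Z$. With probability at least $(8J)^{-\kappa}$, every match of a random chain with $x\mapsto r$ sends its last variable to a point.*

**Proof.** Call $A_1,\dots,A_\beta$ *good* if every match of the first $\beta$ cuts from $r$ ends in an object without $Z$ whose first $\beta$ lists are singletons. This includes the case in which no match exists. The empty sequence is good. By Lemma 2, it suffices to show that a good sequence $A_1,\dots,A_{\beta-1}$ stays good with probability at least $1/(8J)$.

This is clear if the first $\beta-1$ cuts have no match. Otherwise, by induction using Lemma 6(2), the endpoints of any two matches are related by $\preceq$ in both directions. By (P3) they have the same type. Let $\Lambda$ be their common list at $\beta$. It is nonempty and does not depend on $A_\beta$. After the next cut, every endpoint has list $\Lambda\cap A_\beta$ at $\beta$. Put $\rho=|\Lambda|$.

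*Case $\rho\le\lambda$.* With probability $1/J$ we choose $l=\lceil\log_2\rho\rceil+1$. Then $\mu=\rho2^{-l}$ lies in $(1/4,1/2]$, and
$$\Pr\big[\,|\Lambda\cap A_\beta|=1\,\big]=\mu(1-2^{-l})^{\rho-1}\ge\mu(1-\mu)\ge 1/8 .$$
In this event, (P2) shows that no endpoint has $Z$. The earlier lists of an endpoint are therefore nonempty, and remain singletons by Lemma 6(1).

*Case $\rho>\lambda$.* With probability $1/J$ we choose $l=1$. Then $\Lambda\cap A_\beta$ is uniform over at least $2^{\lambda+1}$ sets. At most $2^\lambda$ of these occur as the list at $\beta$ of an object of $M$. So with probability at least $1/2$ no match exists. ■

**Lemma 8 (Simulation)** *Let $Q$ be a fixed structure with $e\le2^\lambda$ objects. Over the choice of the guard,*
$$\Pr\big[\mathrm{cl}_T(Q)\ne\mathrm{cl}_{T^*}(Q)\big]\le e\,4^{-\lambda}.$$
*Moreover, $\mathrm{cl}_{T^*}(Q)$ is efficiently computable from at most $e$ values of $f$.*

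**Proof.** The structure $M=\mathrm{cl}_{T^*}(Q)$ does not depend on the guard. Since $T\models T^*$, the two closures are equal if $M$ is closed under the secret clauses.

For a looped object $r$ without $Z$, the probability that none of the $W$ chains has the property in Lemma 7 is at most $\exp(-2\lambda)\le4^{-\lambda}$. So, except with probability $e4^{-\lambda}$, every such $r$ has a chain with that property.

Assume this, and suppose a match $h$ violates a secret clause. Then $r=h(x)$ is looped and lacks $Z$. Hence some chain ends under $h$ in a point $p$, say for $y$, and $p\preceq r$. By Lemma 5(2), $\varphi\circ h$ matches the payload in $E_y$ with $x\mapsto1$ and $z\mapsto0$. Thus $f(y)=1$ and $C_y\in T^*$. Apply Lemma 5(1) with $q=h(z)$. Since $M$ is closed under $C_y$, we get $Z(p)$. This contradicts $p$ being a point.

To compute $M$, alternate two steps until nothing changes. First close under $T_0$, whose clauses have at most three variables. Then, if some looped object has $Z$, add $Z(p)$ for each point $p$ whose word satisfies $f(y)=1$. These additions are sound by Lemma 5(1).

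The result is closed under $T^*$: a violation of $C_y$ would send 0 to a looped object with $Z$ and, by Lemma 2, send 1 to a point for $y$. Finally, types only grow and the sets $V(y)$ are incomparable. So each object requires at most one value of $f$. ■

It follows that, on queries of total length at most $\tau=2^\lambda=|Y|/n$, the simulator that answers by $T^*$ errs with probability at most $2^{-\lambda}$. Lemma 1 therefore applies with $\tau=n^{\kappa-1}$ whenever the payloads compute a pseudorandom function.

**Theorem 9** *Assume (A). For all constants $\varepsilon>0$ and $d$, there is no predictor with running time $2^{k^{1-\varepsilon}}N^d$ for function-free range restricted Horn expressions with acyclic clauses and arity at most two.*

**Proof.** We may take $d$ to be a positive integer. Let $\kappa=3d+2$, and use as payloads the sets of Lemma 3 applied to $x$. The public clauses are acyclic. The graph of a secret clause consists of paths that meet only at $x$, and the isolated vertex $z$.

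All sizes are at most $N=n^3$ for large $n$, and
$$k=\kappa W+2=O\big(\log n\,(\log\log n)^\kappa\big).$$
Thus $2^{k^{1-\varepsilon}}N^d=n^{3d+o(1)}\le n^{\kappa-1}$, and Lemma 1 excludes the predictor. ■

**Theorem 10** *Assume (B). There is no polynomial time predictor for function-free range restricted Horn expressions of arity at most two and treewidth at most two, even if all clauses but one are given to it.*

**Proof.** Take a pseudorandom function with formulas of size at most $n^c$, and let $f(y)$ be its value on the binary encoding of $y$, padded with zeros. Write $\neg f$ as a formula of AND and OR gates with literals and constants at the leaves. Turn it into a directed network from $x$ to $z$, using series composition for AND and parallel composition for OR.

Each edge $(u,v)$ corresponds to a leaf, which is a function of a single symbol $y_\beta$. Put $R_{\beta,j}(u,v)$ in the payload for every symbol $j$ that makes this leaf true. In $E_y$, these atoms require $u\le v$ if the leaf is true on $y$, and require nothing otherwise. A match with $x\mapsto1$ and $z\mapsto0$ therefore exists exactly when no path of true edges leads from $x$ to $z$. So this single payload computes $f$.

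The graph of the secret clause is contained in a series-parallel graph with pendant paths, and so has treewidth at most two. For every fixed $\kappa$, all sizes are at most $N=n^{c+3}$ for large $n$. To exclude time $N^d$, take $\kappa\ge(c+3)d+1$ and apply Lemma 1. Giving $T_0$ to the predictor changes nothing, since it depends on neither the key nor the guard. ■

Both theorems survive if a query returns the entire closure of its antecedent, because the simulator computes it.

They also answer the question in [KLOW18] for polynomial time learners, under either assumption. Matching an antecedent of arity at most two in $E_y$ is an instance of 2-SAT. Every Horn hypothesis over our signature can therefore be evaluated on the examples in polynomial time, whatever its treewidth.

With function symbols, a fixed signature suffices. Replace the $i$th predicate by $p(\bar i,u,v)$ or $p(\bar i,u,u)$, where $\bar i$ is a numeral. To retain range restriction, add to each antecedent an atom $D(\bar s)$, where $s$ is the number of predicates. The simulator then treats the terms of a query as objects.

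## 5 Fully Inequated Range Restricted Horn Expressions

Throughout this section, predicates have arity at most one. Consider a fully inequated target with $m$ clauses and $s$ predicates, and counterexamples with at most $e$ variables. Theorem 31 of [AK00] gives $O(msk)$ equivalence queries and
$$O(ms^2ke^2+m^2s^2k^{k+2})$$
membership queries. The factor $k^k$ comes from enumerating pairings. Each pairing and each closure takes polynomial time here, so the running time is $k^k\,\mathrm{poly}(N)$.

### 5.1 A matching lower bound

We use Section 2.4 with $b>\kappa$, treating $\mathcal V\cup\{Z\}$ as nullary predicates. Let $2\le K\le\log n$. Add unary predicates $O_\beta$ and $L_{\beta,j,o}$, for $\beta\in[b]$, $j\in[n]$ and $o\in[K]$.

The structure $E_y$ now has nullary atoms $V(y)$ and objects $(\beta,o)$. The object $(\beta,o)$ satisfies $O_\beta$, $L_{\beta,y_\beta,o}$, and every $L_{\beta,j,o'}$ with $j\ne y_\beta$. The example $C_y$ is $E_y\to Z$. The public expression $T_0$ consists of $\Pi$ and the following fully inequated clauses.

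- (I1) $O_\beta(u_0)\wedge\dots\wedge O_\beta(u_K)\to Z$.
- (I2) $O_\beta(u)\wedge L_{\beta,j,o}(u)\wedge L_{\beta,j,o'}(u)\to X_{\beta,j}$, for $o\ne o'$.
- (I3) $O_\beta(u)\wedge X_{\beta,j}\to L_{\beta,j,o}(u)$.

Choose independent uniform permutations $\pi_{\beta,j}$ of $[K]$. The guard has $k=bK$ variables:
$$\Gamma=\bigwedge_{\beta\in[b]}\ \bigwedge_{i\in[K]}\Big(O_\beta(u_{\beta,i})\wedge\bigwedge_{j\in[n]}L_{\beta,j,\pi_{\beta,j}(i)}(u_{\beta,i})\Big).$$

Payloads are now subsets of $\mathcal V$, and $f(y)=1$ when one of them is contained in $V(y)$. The target $T$ adds to $T_0$ a clause $\Gamma\wedge P\to Z$ for each payload $P$. As before, $T^*=T_0\cup\{C_y:f(y)=1\}$.

**Lemma 11** *$T\models C_y$ if and only if $f(y)=1$. For every fixed structure $Q$,*
$$\Pr\big[\mathrm{cl}_T(Q)\ne\mathrm{cl}_{T^*}(Q)\big]\le(K!)^{-(b-\kappa)},$$
*and $\mathrm{cl}_{T^*}(Q)$ is efficiently computable from at most one value of $f$.*

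**Proof.** The structure $E_y$ is closed under $T_0$, and $u_{\beta,i}\mapsto(\beta,\pi_{\beta,y_\beta}(i))$ is an injective match of $\Gamma$. This proves the first claim, and shows that $T\models T^*$.

Let $M=\mathrm{cl}_{T^*}(Q)$. We bound the probability that $M$ violates a secret clause, so we may assume $Z\notin M$. By (I1), at most $K$ objects satisfy each $O_\beta$. Let $U$ be the set of nullary atoms of $M$.

Suppose first that at least $\kappa$ lists of $U$ are singletons. Then $U=V(y)$ by Lemma 2. Let $h$ match a secret antecedent. Its payload is contained in $V(y)$, so $f(y)=1$. Send $(\beta,o)$ to $h(u_{\beta,i})$, where $\pi_{\beta,y_\beta}(i)=o$. By (I3), this is an injective match of $E_y$. Hence $Z\in M$, a contradiction. So no violation occurs in this case.

Otherwise, more than $b-\kappa$ lists have at least two members. For each such position $\beta$, fix distinct $j,j'\in\Lambda_\beta(U)$. Let $S_\beta$ be the set of pairs $(o,o')$ such that some object satisfies $O_\beta$, $L_{\beta,j,o}$ and $L_{\beta,j',o'}$. By (I2), each object contributes at most one pair, so $|S_\beta|\le K$.

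If $\Gamma$ has a match, $S_\beta$ contains the graph of $\pi_{\beta,j'}\pi_{\beta,j}^{-1}$, and hence equals it. Since $S_\beta$ does not depend on the guard, this has probability at most $1/K!$. These events are independent for different $\beta$, which gives the bound.

To compute $M$, first close under $T_0$, applying (I1) by counting. No antecedent contains $Z$, so it remains only to decide whether some $C_y$ adds $Z$. If $Z$ is still absent, this requires $U=V(y)$, by Lemma 2. Test for a match of that $E_y$ by bipartite matching, and look up $f(y)$. ■

**Theorem 12** *Assume (A). For all constants $0<\varepsilon<1$ and $d$, there is no predictor with running time $k^{(1-\varepsilon)k}N^d$ for fully inequated function-free range restricted Horn expressions of arity at most one.*

**Proof.** Choose integers $q\ge2/\varepsilon$ and $\kappa>\max(1,6d/\varepsilon)$, and put $b=q\kappa$. Let $K$ be the largest integer with $(K!)^q\le n$. Then $K=\Theta(\log n/\log\log n)$ and $K!=n^{1/q-o(1)}$. Hence
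$$k^k=(K!)^b\,2^{O(K)}=n^{\kappa\pm o(1)}.$$

Use the payloads of Lemma 3. All sizes are at most $N=n^3$ for large $n$, so the running time in question is
$$\tau=n^{\kappa(1-\varepsilon)+3d\pm o(1)}=o(|Y|).$$
By Lemma 11, the simulator errs on one of $\tau$ fixed queries with probability at most
$$\tau\,(K!)^{-(b-\kappa)}=\tau\, n^{-\kappa(1-1/q)+o(1)}\le n^{3d-\kappa\varepsilon/2+o(1)}=o(1).$$
Now apply Lemma 1. ■

Define the *cost* of an exact learner as its number of queries plus the total number of clauses in its hypotheses.

**Theorem 13** *For all constants $0<\varepsilon<1$ and $d$, no exact learner for the class of Theorem 12, with hypotheses in that class, has cost at most $k^{(1-\varepsilon)k}N^d$. This holds without any assumption and regardless of running time.*

**Proof.** Keep the parameters above and use the single empty payload, so that $f\equiv1$. Answer membership queries according to $T^*$.

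Consider a hypothesis $H$ with at most $\tau<|Y|$ clauses. If some $E_y$ is closed under $H$, return the counterexample $C_y$. Otherwise some clause $Q\to\alpha$ of $H$ is violated by two structures $E_y\ne E_{y'}$. Return this clause, which has size at most $N$.

We claim that $T^*$ does not entail it. The structure $\mathrm{cl}_{T_0}(Q)$ has a match in both $E_y$ and $E_{y'}$. Its nullary atoms therefore lie in $V(y)\cap V(y')$, so no example clause applies to it and it is closed under $T^*$. It lacks $\alpha$, because $E_y$ is closed under $T_0$ and violates $Q\to\alpha$.

Up to cost $\tau$, this interaction does not depend on the permutations. It is legitimate for $T$ provided that $T$ and $T^*$ give the same closure to at most $\tau$ fixed antecedents. By Lemma 11, this holds with probability $1-o(1)$. On such a target the learner has not received "Yes". ■

### 5.2 The same class without inequalities

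We now give a polynomial time algorithm for the case in which matches need not be injective. It runs two copies of the list refinement scheme of [AFP92].

Call a structure *open* if it is not closed under the target $T$. Membership queries decide this and compute $\mathrm{cl}_T$. Write $M\sqsubseteq M'$ if $M$ has a match in $M'$. Substructures are obtained by deleting objects, and keep all nullary atoms. In a product, types are intersected, and so are the sets of nullary atoms.

**Definition 5 (Pair)** A *pair* $(M,B)$ consists of a structure $M$ closed under $T$ and a subset $B$ of the type of one of its objects. Let $M+B$ be $M$ with a new object of type $B$. The pair is *open* if $M+B$ is open.

Let $C$ be a clause with consequent $A(x)$. The pair *covers* $C$ if $M$ covers $C$ and $B$ contains all predicates applied to $x$ in the antecedent. It *violates* $C$ if also $A\notin B$. Since $M+B$ retracts onto $M$, a violation in $M+B$ must place its consequent on the new object. So a pair is open exactly when it violates a target clause.

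Order pairs by $\sqsubseteq$ and inclusion componentwise, and let their product be $(M\times M',B\cap B')$. A subpair is a pair obtained by deleting objects of $M$. We call both structures and pairs *items*. For either kind, the following facts are immediate.

- (F1) If a subitem of $S\times S'$ violates $C$, then both factors cover $C$ and one violates it.
- (F2) If one factor violates $C$ and the other covers it, then $S\times S'$ violates $C$.

To *update* a sequence of items with an open item $Q$, find the first entry $S$ such that $S\not\sqsubseteq Q$ and $S\times Q$ is open. Replace it by a minimal open subitem of $S\times Q$. If there is no such entry, append a minimal open subitem of $Q$. Minimal subitems are found by deleting objects greedily.

Call $Q$ *admissible* if no entry $S\sqsubseteq Q$ covers a target clause violated by $Q$. Call a structure *tight* if no proper substructure covers a target clause that the structure violates.

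**Lemma 14** *Starting from the empty sequence, there can be only $\mathrm{poly}(m,k,s)$ updates with admissible pairs. The same holds for admissible structures, as long as all entries are tight.*

**Proof.** We maintain the invariant that no entry covers a target clause violated by a later entry. By admissibility and (F2), an entry passed over in an update covers no clause violated by $Q$. By (F1), the new entry violates only clauses violated by $Q$ or by the entry it replaces. A replacement also covers only clauses covered by the old entry. So the invariant is preserved, and there are at most $m$ entries.

The successive entries at one position decrease strictly under $\sqsubseteq$. By minimality, each has at most $k+1$ objects. Group them by a target clause $C$ that they violate and, for pairs, also by $B$. Since $B$ only shrinks, there are at most $m(s+1)$ groups.

Within a group, match a later entry in an earlier one. The substructure on the image covers $C$ and, for pairs, has an object whose type contains $B$. By tightness for structures, and minimality for pairs, the match is onto. It is not an isomorphism. So the later entry has more objects, or equally many objects and fewer atoms. Each group therefore has $O(k^2s)$ members. ■

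The algorithm keeps a sequence $\mathcal S_1$ of pairs and a sequence $\mathcal S_2$ of structures. Let $H_1$ contain the clauses $M+B\to\alpha$ for all $(M,B)\in\mathcal S_1$ and $\alpha\in\mathrm{cl}_T(M+B)$. Define $H_2$ from $\mathcal S_2$ in the same way.

Suppose $M$ is closed under $T$, $Q$ is closed under $H_1$, and $M\sqsubseteq Q$. To *probe* $(M,Q)$ is to search for an open pair $(M,B\cap B')$, where $B$ is the type of an object of $M$ and $B'$ is the type of an object of $Q$.

**Lemma 15** *A pair found by a probe is admissible for $\mathcal S_1$. If the probe fails, $M$ covers no target clause violated by $Q$.*

**Proof.** Suppose an entry $(M_0,B_0)\sqsubseteq(M,B\cap B')$ covers a target clause with consequent $A(x)$. Then $H_1$ derives $A$ at the new object of $M_0+B_0$. This structure has a match in $M$ sending the new object to one of type $B$, and a match in $Q$ sending it to one of type $B'$. Both $M$ and $Q$ are closed under $H_1$. So $A\in B\cap B'$, and the pair does not violate the clause.

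For the second claim, let $M$ cover a target clause $C$ violated by $Q$. A nullary consequent would belong to $M$, and hence to $Q$. So the consequent is some $A(x)$. Let $B$ and $B'$ be the types of the images of $x$ under the covering and the violating match. Then $(M,B\cap B')$ violates $C$, and the probe succeeds. ■

**Theorem 16** *Function-free range restricted Horn expressions of arity at most one, without inequalities, are exactly learnable from entailment in polynomial time, with no bound on the number of variables.*

**Proof.** Start with both sequences empty, and repeat the following steps until the answer is "Yes".

1. Ask an equivalence query with $H=H_1\cup H_2$. Since $T\models H$, a counterexample is positive. Let $Q$ be the closure of its antecedent under $H$. Then $Q$ is open.
2. Probe $(\mathrm{cl}_T(S),Q)$ for every $S\in\mathcal S_2$ with $S\sqsubseteq Q$.
3. Update $\mathcal S_2$ with $Q$, and let $S$ be the new entry.
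4. Probe $(S-u,S)$ for every object $u$ of $S$.

As soon as a probe succeeds, update $\mathcal S_1$ with the pair found, empty $\mathcal S_2$, and return to step 1.

The probes in step 2 are legitimate because $Q$ is closed under $H_2$, so $\mathrm{cl}_T(S)\sqsubseteq Q$. In step 4, $S-u$ is closed under $T$ by minimality. Also $S$ is closed under $H_1$, because products and substructures preserve closedness and $\mathcal S_2$ is emptied whenever $H_1$ changes.

By Lemma 15, every update is admissible and every entry surviving step 4 is tight. By Lemma 14, $\mathcal S_1$ is updated polynomially often, and between these updates $\mathcal S_2$ is updated polynomially often. Each iteration performs an update and takes polynomial time. ■

## 6 Arity and range restriction

The other two restrictions are necessary for a simpler reason. Without them, intermediate conclusions can be given names that the learner cannot guess, as in the familiar lower bound for singletons [Ang88]. Let $t$ bound the number of distinct terms in a target clause.

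**Theorem 17** *Assume (C).*

1. *For all $\varepsilon>0$ and $d$, there is an arity $a$ for which ground range restricted Horn expressions have no predictor with running time $t^{(1-\varepsilon)a}N^d$.*
2. *There is no polynomial time predictor for ground Horn expressions with function symbols and predicates of arity at most one, even if each clause is either range restricted or constrained.*

**Proof.** Let $f$ be pseudorandom on $Y=\{0,1\}^n$, with NAND circuits of at most $n^c$ gates. By adding dummy gates, assume that every input has a path to the output. The target contains the gate clauses (b), the clauses (d) for input wires, and $\langle\mathrm{output}=1\rangle\to Z$. The atoms of the input wires and $Z$ are nullary predicates. The example $C_y$ derives $Z$ from the atoms describing $y$.

For (1), represent the remaining atoms by distinct random atoms $p(c_{i_1},\dots,c_{i_a})$ over $t=n$ constants. Add $D(c_1),\dots,D(c_n)$ to every antecedent, including those of the examples. The target is then range restricted.

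Consider a query that contains none of the random atoms, and whose consequent is not in its antecedent. It is entailed exactly when its consequent is $Z$, it contains all the $D(c_i)$, and its input atoms are either contradictory or describe a complete $y$ with $f(y)=1$. This gives a simulator.

Fixed queries of total length $\tau$ contain a random atom with probability at most $2\tau n^{c-a}$. Take $N=n^{c+2}$ and $\tau=n^{(1-\varepsilon)a}N^d$. If $\varepsilon a>(c+2)d+c$, this probability is $o(1)$ and Lemma 1 applies.

For (2), omit $D$ and use atoms $p(\theta)$, where the $\theta$ are distinct random terms of depth $n$ over a constant and two unary function symbols. Let $g$ be a ternary function symbol. Split each gate clause $p(\theta_1)\wedge p(\theta_2)\to p(\theta_3)$ into
$$p(\theta_1)\wedge p(\theta_2)\to p(g(\theta_1,\theta_2,\theta_3)),\qquad p(g(\theta_1,\theta_2,\theta_3))\to p(\theta_3).$$
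For a nullary premise, use the constant as the corresponding argument of $g$. The first clause is constrained and the second is range restricted. Queries of polynomial total length contain one of the random terms with negligible probability, so the same simulation applies. ■

## 7 Comparison of results

Polynomial factors are omitted in the table. The first three classes are function-free, and the excluded running times apply to arbitrary hypotheses.

| Class | Upper bound | Excluded here | Assumption |
|---|---|---|---|
| Arity at most 1 | polynomial (Theorem 16) | | |
| Arity at most 1, fully inequated | $k^k$ [AK00] | $k^{(1-\varepsilon)k}$ | (A) |
| Arity at most 2, acyclic | $k^{O(k)}$ [Kha99, AK00] | $2^{k^{1-\varepsilon}}$ | (A) |
| Ground, range restricted, arity $a$ | $t^{O(a)}$ [AK02] | $t^{(1-\varepsilon)a}$ | (C) |
| Ground, range restricted and constrained clauses mixed | | polynomial | (C) |

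Entailment is decidable in polynomial time in every row, so the lower bounds measure the cost of learning itself. The polynomial time results of [AK02] assume a bounded number of variables, bounded arity, and a target that is entirely range restricted or entirely constrained. None of these three conditions can be dropped, even if the other two are kept and the hypothesis language is changed.

In the third row, the exponents of the two bounds differ by a factor $k^{o(1)}$. In the second row they agree asymptotically, so there the enumeration of pairings in [AK00] is optimal up to $k^{o(k)}$ and polynomial factors.
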